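# Learning Unions of Many Halfspaces from Their Tail Points with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian data whose rare class is a union of $k$ general halfspaces and whose labels are adversarially corrupted. We give an algorithm that sees only the points carrying the rare label, whose mass $B$ may be arbitrarily small. It achieves error $(1+\lambda)\,\mathrm{opt}+\epsilon B$ in time $(d+\log(1/B))^{\mathrm{poly}(\log(k/\epsilon)/\lambda)}$. In particular, polytopes can be learned under the Gaussian in time quasi-polynomial in the dimension, the number of facets and $1/\epsilon$. To our knowledge, all earlier algorithms were exponential in $k$ or in $1/\epsilon$, even for clean labels. The main ingredient is a Gaussian counterpart of the switching lemma: around almost every one of its points, a polytope is narrow in only polylogarithmically many directions.

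## 1 Introduction

A union of $k$ (general) halfspaces is a set $U=H_1\cup\dots\cup H_k\subseteq\mathbb R^d$, where $H_j=\{x: v_j\cdot x>t_j\}$ for a unit vector $v_j$ and a threshold $t_j\in\mathbb R$. Its complement is a polytope, so learning $U$ is the classical problem of learning an intersection of halfspaces. When the thresholds are large, $U$ describes a rare event with $k$ possible causes.

For a single cause, Diakonikolas, Kane, Liu and Zarifis [DKLZ24] showed that the useful information sits in the *tail points*, the examples carrying the rare label. The ray through their mean meets the unknown hyperplane at a point around which one can localize. This observation drives their tester-learner for general halfspaces. It suggests asking how much the tail points reveal when there are many causes.

**Definition 1.1 (Learning from Tail Points).** Let $(x,y)$ be distributed on $\mathbb R^d\times\{0,1\}$, with $x\sim\mathcal N(0,I)$ and no assumption on $y$. Let $B=\Pr[y=1]>0$. A *tail point* is a draw of $x$ conditioned on $y=1$. The learner receives $B$ and independent tail points, and outputs $h:\mathbb R^d\to\{0,1\}$. Its error is $\mathrm{err}(h)=\Pr[h(x)\ne y]$. We write $\mathrm{opt}$ for the infimum of the error over unions of at most $k$ halfspaces.

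The zero hypothesis has error $B$, so accuracy should be measured relative to $B$.

Even with both labels available and $B$ constant, the known algorithms are expensive.

- Polynomial regression achieves $\mathrm{opt}+\epsilon$ in time $d^{O(\log k/\epsilon^4)}$ [KOS08].
- For clean labels, Vempala [Vem10] reduces the dimension to $k$. A cost of $\min\{k^{O(\log k/\epsilon^4)},(k/\epsilon)^{O(k)}\}$ remains.
- The robust learners of [DKS18] and [DIKZ25] have errors $\mathrm{poly}(k)\,\mathrm{opt}^{\Omega(1)}+\epsilon$ and $k\,\widetilde O(\mathrm{opt})+\epsilon$. Their costs include $(k/\epsilon)^{O(k^2)}$ and $2^{\mathrm{poly}(k/\epsilon)}$, respectively.
- The closest work is by Diakonikolas, Kane and Ma [DKM26]. For each *fixed* $k$ and $\lambda$, they obtain $(1+\lambda)\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(1/\epsilon)}$, with both exponents depending on $k$.

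We therefore ask:

> *Do noisy tail points suffice to learn a union of many halfspaces, without an exponential cost in $k$ or $1/\epsilon$, and without losing a factor of $k$ in the error?*

We show that they do, with no assumption on the position of the halfspaces.

**Theorem 1.2 (Learning Unions of Halfspaces from Tail Points).** Let $d,k\ge2$ and $\lambda,\epsilon\in(0,1/2]$. In the setting of Definition 1.1, there is an algorithm with sample complexity and running time
$$\big(d+\log(1/B)\big)^{\mathrm{poly}(\log(k/\epsilon)/\lambda)}$$
that, with probability at least $0.95$, outputs $h$ with $\mathrm{err}(h)\le(1+\lambda)\,\mathrm{opt}+\epsilon B$.

**Corollary 1.3.** From labeled examples with Gaussian marginal, intersections of $k$ halfspaces can be learned to error $(1+\lambda)\mathrm{opt}+\epsilon$, with probability at least $0.9$, in time $d^{\mathrm{poly}(\log(k/\epsilon)/\lambda)}$.

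For constant $\lambda$ and $k,1/\epsilon\le\mathrm{poly}(d)$, the latter time is $2^{\mathrm{polylog}\,d}$. A quasi-polynomial cost is unavoidable for Statistical Query algorithms (Remark 3.1). Unlike the algorithm of [DKLZ24], ours assumes the Gaussian marginal and does not test it (Remark 3.2).

### 1.1 Natural approaches and where they break

**Averaging the Tail Points.** If $U$ is the complement of a centered cube, the tail points have mean zero and their covariance is a multiple of the identity. These statistics say nothing about the orientation of the cube. Its normals also span $k/2$ dimensions, so no global projection makes brute force affordable.

**Learning One Halfspace at a Time.** Each $H_j$ contains few points labeled $0$, so one could search for it with a reliable learner [DRZ24]. The known bound for that task is not quasi-polynomial when $H_j$ has mass $\epsilon/k$. Moreover, a corrupted point may lie in all $k$ halfspaces, and separate searches would pay for it $k$ times.

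### 1.2 Overview of Techniques

**Localizing in All Directions at Once.** Rejection sampling can shrink the Gaussian in only a few directions. However, consider the tail mean under a Gaussian of width $\omega$ in *every* direction. As a function of the center, it is essentially the gradient of a smoothed label function, so it is approximated by a polynomial of degree about $\omega^{-2}$. We can thus afford inverse-polylogarithmic width everywhere, together with tiny width along a subspace $E$ of polylogarithmic dimension. Our algorithm repeatedly enlarges $E$ by such a tail mean, taken at a random center. It finishes with one regression over features built from the subspaces found.

**Charging the Noise Once.** The analysis is a guessing game. A player sees a blurred copy of $x$, queries linear forms of $x$, and must guess $y$. The posterior of $x$ is always Gaussian. The player stops once the majority label is within a factor $1+\lambda$ of the error of $U$ under the posterior. Since the posteriors average back to the original distribution, each corrupted label is paid for once. If the player cannot stop, then localized tail means correlate with the normal of a nearby facet (Lemma 2.7), and this supplies the next query.

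**Why the Game Is Short.** A query can bring new facets close, since nearly parallel facets may become orthogonal inside a section. Our main structural result (Proposition 2.2) shows that this cannot go on for long. Almost every point of a polytope is the center of an inscribed ellipsoid with few short axes, and each query uses up part of its determinant.

Several ingredients have precedents. Localization was combined with polynomial regression in [Dan15]. Subspaces and partitions are grown by conditioning in [DIKZ25, DKM26]. Gradients of smoothed labels are computed from membership queries in [DKK+24], and Gaussian random restrictions appear in [Kan11]. The proof of Proposition 2.2 borrows the conditioning scheme of Håstad's switching lemma [Hås86]. Lemma 2.3 is modeled on Razborov's encoding argument [Raz95] and on Nazarov's surface area bound (see [KOS08]).

### 1.3 Preliminaries

Let $\gamma$ be the standard Gaussian measure and $\gamma_A$ its conditional measure on an affine subspace $A$. Let $\Phi(t)=\gamma\{x_1>t\}$. The projections onto a subspace $E$ and onto $E^\perp$ are $\Pi_E$ and $\Pi_E^\perp$. Put $g_0(x)=\Pr[y=1\mid x]$. For $h$ with values in $[0,1]$, let $\mathrm{err}(h)=\mathbf E[h+g_0-2hg_0]$, the error of predicting $1$ with probability $h(x)$.

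A polytope is written $C=\{x:s_j(x)\ge0\ \forall j\}$, with *slacks* $s_j(x)=t_j-v_j\cdot x$ and unit normals $v_j$. We let $C_r=\{x:s_j(x)\ge r\ \forall j\}$.

The noise operator is $T_sg(x)=\mathbf E\,g(\sqrt{1-s^2}\,x+s\xi)$ with $\xi\sim\gamma$. It multiplies Hermite polynomials of degree $i$ by $(1-s^2)^{i/2}$. The operator $T_s^E$ applies this noise only to the coordinates in $E^\perp$. We work with real arithmetic and ignore numerical precision in convex programs.

**Fact 1.4.**

- **(a)** A distribution with density at most $1/p$ relative to $\gamma$ has mean of norm at most $\sqrt{2\log(1/p)}$. (Apply Jensen's inequality to $e^{u\cdot x}$.)
- **(b)** (Nazarov; see [CCK17].) For unit vectors $v_1,\dots,v_k$ and $x\sim\gamma$, the variable $\max_j(v_j\cdot x-t_j)$ lies in any given interval of length $r$ with probability at most $r(\sqrt{2\log k}+2)$.
- **(c)** [HPS98] For Lipschitz $F,G$ and independent $x,\xi\sim\gamma$,
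$$\mathrm{Cov}(G,F)=\int_0^1\mathbf E\big[\nabla G(x)\cdot\nabla F(ax+\sqrt{1-a^2}\,\xi)\big]\,da .$$
- **(d)** Let $x,x'\sim\gamma$ have correlation $\sqrt{1-s^2}$. A halfspace of measure at most $p\le1$ separates them with probability $O(sp\sqrt{\log(e/p)})$. (The Gaussian rotation from $x$ to $x'$ crosses level $t$ an expected $\arcsin(s)e^{-t^2/2}/\pi$ times.)
- **(e)** [KKMS08] Let $\mathcal P$ be the span of $N$ given functions. For any distribution on labeled examples, $L_1$ regression over $\mathcal P$ followed by thresholding achieves error $\inf_{P\in\mathcal P}\mathbf E|P(x)-y|+\epsilon'$, with probability $0.99$, in time $\mathrm{poly}(N/\epsilon')$. (The proof there, given for polynomials, uses only the dimension of $\mathcal P$.)

Throughout,
$$\zeta=(\lambda\epsilon/k)^{C_0},\qquad L=\log(1/\zeta),\qquad R=4\sqrt L,\qquad \theta=\frac{\lambda}{1600L},\qquad \kappa=\frac{\lambda^2\theta}{20000L}.$$
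The absolute constant $C_0$ is chosen last. We may therefore assume that each fixed polynomial in $k,1/\lambda,1/\epsilon,L$ is at most $1/\zeta$. Note that $\Phi(R)\le\zeta^8$.

## 2 Learning Unions of Halfspaces to Error $(1+\lambda)\,\mathrm{opt}$

It suffices to prove Theorem 1.2 with $O(\epsilon B)$ in place of $\epsilon B$. Take a union with error at most $\min(B,\mathrm{opt}+\epsilon B)$, allowing the empty union. Its measure is at most $2B$. Delete every halfspace with $\Pr[x\in H_j,\,y=1]<\epsilon B/k$, and call the result $U$. Then
$$\mathrm{err}(\mathbf 1_U)\le\mathrm{opt}+2\epsilon B,\qquad \gamma(H_j)\le2B,\qquad \Pr[x\in H_j,\ y=1]\ge\epsilon B/k. \tag{1}$$

Section 2.1 contains the geometry of polytopes, Section 2.2 the algorithm, and Section 2.3 its analysis.

### 2.1 Padded Points and their Properties

**Definition 2.1 (Padded Point).** A point $x$ is *$\delta$-padded* in a convex set $K$ if there is a matrix $M\succeq I$ with $\log\det M\le100L^3$ such that $x+z\in K$ whenever $z^\top Mz\le\delta^2$. When $K$ is given inside an affine subspace, $z$ and $M$ are taken in its direction space.

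**Proposition 2.2.** There is $\delta=\Omega(L^{-14})$ such that, for every polytope $K$ with at most $k$ constraints in any dimension, the points of $K$ that are not $\delta$-padded have Gaussian measure at most $\zeta^2$.

Fact 1.4(b) alone would give a radius of about $\zeta^2$. Allowing a few short axes improves this exponentially. We need two lemmas, both proved in Appendix A.

Call a tuple of constraints *$\rho$-independent* if each normal is at distance at least $\rho$ from the span of those before it. The first lemma says that few points are close to many independent constraints. Its bound does not involve $k$.

**Lemma 2.3 (Corners Are Rare).** Let $C$ be a polytope, $m\ge1$, $\rho\in(0,1)$, $b\ge0$ and $\Delta=\rho^2/(6m^2)$. Let $A$ be the set of $x\in C$ such that $v_j\cdot x\le b$ for all $j$, and some $\rho$-independent $m$-tuple has all its slacks at most $\Delta$ at $x$. Then $\gamma(A)\le e^{b+1/2-m}$.

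The second lemma bounds the boundary layer *relative* to the measure of the polytope, which may be tiny.

**Lemma 2.4 (Relative Boundary Bound).** Let $h\ge\max(10,\log2k)$. There is $\delta_0=\Theta(h^{-7})$ with the following property. Suppose that $C$ has at most $k$ constraints, that $\gamma(C)\ge e^{-h}$, and that every slack has mean at least $1/40$ under $\gamma(\cdot\mid C)$. Then $\gamma(C_{\delta_0})\ge\gamma(C)/2$.

*Proof of Proposition 2.2.* We may assume $\gamma(K)\ge\zeta^2$. Let $h=6L^2$, and take $\delta_0\le1$ from Lemma 2.4. Draw $x\sim\gamma(\cdot\mid K)$ and reveal information about it in rounds.

We maintain an affine subspace $A$ and a polytope $C\subseteq K\cap A$ with at most $k$ constraints, such that the conditional law of $x$ is $\gamma_A(\cdot\mid C)$. Initially $A$ is the whole space and $C=K$. Slacks are measured inside $A$, and constant or repeated constraints are discarded. Let $p=\gamma_A(C)$, and let $\varphi_j$ be the density of $s_j$ under $\gamma_A$. We abort if $p<e^{-h}$. Otherwise we perform one of the following rounds, where primes denote the new values.

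*Thin round: some slack $s_j$ has mean below $1/40$.* Reveal $r=s_j(x)$, and set $A'=A\cap\{s_j=r\}$ and $C'=C\cap A'$. The density of $r$ is $\psi=\varphi_j\,p'/p$. The interval $[0,1/4]$ has $\varphi_j$-mass at most $1/10$. Its complement has $\psi$-mass at most $1/10$, by Markov's inequality. Cauchy–Schwarz on these two sets gives
$$\mathbf E\sqrt{p/p'}=\int\sqrt{\varphi_j\psi}\le 2/\sqrt{10}<2/3 .$$

*Wide round: all slacks have mean at least $1/40$.* If $x\in C_{\delta_0}$, halt with success. By Lemma 2.4 this has probability at least $1/2$. Otherwise reveal the smallest slack $r$ and its almost surely unique index $j$. Set $A'=A\cap\{s_j=r\}$ and $C'=C_r\cap A'$, which again has at most $k$ constraints. The pair $(j,r)$ has density $\varphi_j(r)\,p'/p$ on $r\in[0,\delta_0)$. Hence $\mathbf E[\mathbf 1\{\text{no success}\}\,p/p']\le k$.

Let $n_1$ count the thin rounds and $n_2$ the unsuccessful wide rounds so far. By the two estimates and Jensen's inequality,
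$$Z=p^{-1/2}\,(3/2)^{n_1}\,k^{-n_2/2},$$
set to zero upon success, is a nonnegative supermartingale. It starts at most at $1/\zeta$. So, except with probability $2\zeta^3$, we have $Z\le\zeta^{-4}$ and $n_2\le5L$ throughout. On that event,
$$p^{-1/2}(3/2)^{n_1}\le\zeta^{-4}k^{5L/2}\le e^{3L^2}.$$
Thus we never abort, and $n_1\le8L^2$. The process succeeds with $A$ of codimension at most $9L^2$. If $V$ is the normal space of $A$, then $x+z\in K$ for all $z\perp V$ with $\|z\|\le\delta_0$.

Outside a further set of measure $k\zeta^4\le\zeta^3$, all slacks of $K$ at $x$ are at least $\zeta^4$. Take $\delta=\delta_0/2$ and $M=I+\zeta^{-8}\Pi_V$, so that $\log\det M\le81L^3$. If $z^\top Mz\le\delta^2$, then both $x+2\Pi_Vz$ and $x+2\Pi_V^\perp z$ lie in $K$, and so does their midpoint $x+z$. ∎

Padding controls every section through $x$, including sections chosen with knowledge of $x$. This gives the bound on the length of the game.

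**Lemma 2.5 (Few Queries).** Let $x$ be $\delta$-padded in $K\cap(x+E_0^\perp)$. For $0\le i<n$, let $u_i,a_i\in E_i^\perp$ be unit vectors with $|u_i\cdot a_i|\ge\kappa$, and let $E_{i+1}=E_i+\mathrm{span}(u_i)$. Suppose that $a_i\cdot z\le\kappa^2\delta/4$ whenever $z\in E_i^\perp$ and $x+z\in K$. Then $n\le200L^3/\kappa^2$.

*Proof.* Let $M_i\succeq I$ be the restriction of the quadratic form $M$ to $E_i^\perp$. The maximum of $a_i\cdot z$ over $z^\top M_iz\le\delta^2$ is $\delta\|M_i^{-1/2}a_i\|$, so $\|M_i^{-1/2}a_i\|\le\kappa^2/4$. Splitting $u_i$ along $a_i$ and its complement gives
$$\|M_i^{-1/2}u_i\|\le\kappa^2/4+\sqrt{1-\kappa^2}\le1-\kappa^2/4 .$$
By Cramer's rule, $\det M_{i+1}=(u_i^\top M_i^{-1}u_i)\det M_i\le e^{-\kappa^2/2}\det M_i$. The claim follows from $\det M_n\ge1$. ∎

### 2.2 Finding Directions from Tail Means

We first confine the problem to a few halfspaces whose measure is comparable to $B$. Given a threshold $t_0$, call $\Omega_w=\{x:w\cdot x\ge t_0\}$ the *window* of the unit vector $w$. Every window has measure $\beta=\Phi(t_0)$. The next lemma is proved in Appendix B.

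**Lemma 2.6 (Windows).** In time $d^{O(\log^2(k/\epsilon))}$ one can compute a nonempty list $\mathcal W$ of unit vectors and $t_0\in[-\infty,\infty)$ with
$$\min(2B,1)\le\beta\le(k/\epsilon)^{O(1)}B .$$
With probability $0.99$ there is a map $w(\cdot):\mathbb R^d\to\mathcal W$, taking at most $k$ values, such that
$$\Pr[x\in U,\ x\notin\Omega_{w(x')}]\le\epsilon B$$
whenever $x,x'\sim\gamma$ have correlation at least $1/2$.

In particular, $k\zeta\beta\le\epsilon B$.

The following lemma extends the tail-mean principle of [DKLZ24] to many halfspaces. Since
$$\nabla T_\theta g(z)=\frac{\sqrt{1-\theta^2}}{\theta}\,\mathbf E\big[g(\sqrt{1-\theta^2}\,z+\theta\xi)\,\xi\big], \tag{2}$$
this gradient points from the center of a localized Gaussian to the mean of its tail points.

**Lemma 2.7 (Tail Means See a Facet).** In any dimension, let $g$ take values in $[0,1]$, and let $f$ be the indicator of a union of at most $k$ halfspaces $\{a_j\cdot z>b_j\}$ with unit normals. Put $q=\min(\mathbf Eg,1-\mathbf Eg)$ and $e=\mathbf E|g-f|$. If $q>(1+\lambda)e+\zeta$, then $\zeta\le\mathbf Ef\le1-\zeta$, and some $j$ with $|b_j|\le R$ satisfies
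$$\Pr_{z\sim\gamma}\Big[\,|a_j\cdot\nabla T_\theta g(z)|\ge\kappa\|\nabla T_\theta g(z)\|+\zeta^2\Big]\ge\zeta^2 .$$

We now fix the remaining parameters, with $\delta$ as in Proposition 2.2:
$$\tau=\frac{\kappa^2\delta}{8R},\quad \omega=\tau\theta,\quad \sigma=\frac{\zeta}{\sqrt{1+\log(1/B)}},\quad n=\Big\lceil\frac{200L^3}{\kappa^2}\Big\rceil+1,\quad \eta=\zeta^3k^{-n-2}.$$
Let $g=T_\sigma g_0$. For a subspace $E$, define the *tail-mean field*
$$\mu_E=\Pi_E^\perp\,\nabla\, T^E_\omega g .$$
Let $\mathcal P_E$ be the space of polynomials of degree at most $D_1=\lceil10\sigma^{-2}\log(1/\eta)\rceil$ in the coordinates of $E$, and at most $D_2=\lceil10\omega^{-2}\log(1/\eta)\rceil$ in those of $E^\perp$.

**Lemma 2.8 (Estimating the Field).** From $\mathrm{poly}(\dim\mathcal P_E/\eta)$ tail points one can efficiently compute a polynomial map $\widehat\mu_E:\mathbb R^d\to E^\perp$ such that $\|\widehat\mu_E-\mu_E\|^2_{L_2(\gamma)}\le\eta^3\beta$ with probability at least $1-\eta$.

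Lemmas 2.7 and 2.8 are proved in Appendix C.

> **Algorithm 1: Learn-Union-From-Tail-Points**
>
> **Input:** $k,\lambda,\epsilon,B$ and access to tail points. **Output:** a hypothesis $h$.
>
> 1. Compute $\mathcal W$ and $t_0$ by Lemma 2.6. For each $w\in\mathcal W$, create a root node $(w,\mathrm{span}(w))$.
> 2. For each node $(w,E)$ of depth less than $n$:
>    - (a) Compute $\widehat\mu_E$ from fresh tail points.
>    - (b) Draw $\lceil2\eta^{-1}\log(1/\eta)\rceil$ centers $c\sim\gamma(\cdot\mid\Omega_w)$. For each with $\widehat\mu_E(c)\ne0$, create the child $(w,\,E+\mathrm{span}(\widehat\mu_E(c)))$.
> 3. Let $\Omega=\bigcup_{w\in\mathcal W}\Omega_w$. Let $\mathcal P$ be the span of the spaces $\mathbf 1_{\Omega_w}\mathcal P_E$ over all nodes.
> 4. Let $\mathcal M$ be the measure consisting of $\mathbf 1_\Omega\gamma$ with label $0$ and $2\cdot\mathbf 1_\Omega\, g_0\gamma$ with label $1$. Apply Fact 1.4(e) to $\mathcal P$ and the normalization of $\mathcal M$, with $\epsilon'=\zeta/(|\mathcal W|+2)$.
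> 5. Return the resulting classifier, set to $0$ outside $\Omega$.

Step 4 needs only tail points. With probability $|\mathcal W|\beta/(|\mathcal W|\beta+2B)$, draw a Gaussian point from a uniformly random window, and keep it with label $0$ if no earlier window contains it. Otherwise draw a tail point, and keep it with label $1$ if it lies in $\Omega$. The mass of $\mathcal M$ lies between $\beta$ and $(|\mathcal W|+2)\beta$, so a draw is kept with probability at least $1/(|\mathcal W|+2)$.

### 2.3 Putting things together

*Proof of Theorem 1.2.* The numbers $n$, $\log(1/\eta)$ and $D_2$ are $\mathrm{poly}(L/\lambda)$. There are at most $|\mathcal W|\,\eta^{-O(n)}$ nodes, and $\dim\mathcal P_E\le(D_1+1)^{n+1}(d+1)^{D_2}$. This gives the stated complexity.

For correctness, we construct a good predictor using knowledge of $U$ and $g$, and then show that $\mathcal P$ approximates it. Assume that the map $w(\cdot)$ of Lemma 2.6 exists.

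**Step 1: A small subtree.** If $\Pi_E^\perp v_j\ne0$, let $a_{E,j}$ be its normalization. Call $j$ *visible* at the node $(w,E)$ if the set
$$S_{w,E,j}=\big\{c\in\Omega_w:\ |a_{E,j}\cdot\mu_E(c)|\ge\kappa\|\mu_E(c)\|+\zeta^2\big\}$$
has measure at least $\eta\beta$.

On the event of Lemma 2.8, we have $\|\widehat\mu_E-\mu_E\|\le\zeta^2/2$ outside a set of measure $4\eta^3\beta/\zeta^4\le\eta\beta/2$. At the remaining points of $S_{w,E,j}$ we have $|a_{E,j}\cdot\widehat\mu_E|>\kappa\|\widehat\mu_E\|$. So if $j$ is visible at a node of depth less than $n$, then except with probability $2\eta$ some child adds a unit vector $u$ with $|u\cdot a_{E,j}|\ge\kappa$. Fix one such child and call it the *$j$-child*.

Start from the at most $k$ roots in the range of $w(\cdot)$, and keep only the $j$-children. This subtree has at most $2k^{n+1}$ nodes. Each node uses fresh randomness, so all the required children exist except with probability $4k^{n+2}\eta=4\zeta^3$. Fix such an outcome.

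**Step 2: The predictor.** Let $(x_0,y)$ be a labeled example. With independent $\xi_0,\xi\sim\gamma$, put
$$x=\sqrt{1-\sigma^2}\,x_0+\sigma\xi_0,\qquad x'=\sqrt{1-\tau^2}\,x+\tau\xi .$$
Then $\Pr[y=1\mid x,x']=g(x)$. For every fixed subspace $E$ we can write
$$x=\Pi_Ex+\sqrt{1-\tau^2}\,\Pi_E^\perp x'+\tau z_E, \tag{3}$$
where $z_E$ is a standard Gaussian on $E^\perp$, independent of $(x',\Pi_Ex)$. Given $(x',\Pi_Ex)$, regard $g(x)$ and $\mathbf 1_U(x)$ as functions $g_{\rm loc}$ and $f_{\rm loc}$ of $z_E$. Define $q$ and $e$ from them as in Lemma 2.7.

If $x\notin\Omega_{w(x')}$, the predictor outputs $0$. Otherwise it enters the subtree at the root of $w(x')$, which happens with probability at most $k\beta$. At a node $(w,E)$ it acts as follows.

- If $q\le(1+\lambda)e+\zeta$, it *stops* and outputs the more likely label given $(x',\Pi_Ex)$.
- Otherwise $f_{\rm loc}$ is not constant, so it is the indicator of a union of halfspaces with normals $a_{E,j}$. Let $j$ be the least index supplied by Lemma 2.7. If the depth is $n$, or if $j$ is not visible, the predictor *gives up* and outputs $0$. In all other cases it moves to the $j$-child.

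The subspaces along a path are nested. Hence reaching a given node $(w,E)$, and the action taken there, are determined by $(x',\Pi_Ex)$ and are independent of $z_E$.

**Step 3: Giving up is rare.** Fix a node $(w,E)$ and let
$$c=\Pi_Ex+\frac{\sqrt{1-\tau^2}\,\Pi_E^\perp x'+\sqrt{\tau^2-\omega^2}\,z_E}{\sqrt{1-\omega^2}} .$$
Then $c\sim\gamma$, and $c\in\Omega_w$ exactly when $x\in\Omega_w$. By (3) and $\omega=\tau\theta$, we have $T_\theta g_{\rm loc}(z_E)=T^E_\omega g(c)$. Therefore $\nabla T_\theta g_{\rm loc}(z_E)$ equals $\mu_E(c)$ times a constant in $(0,1)$.

So, conditioned on reaching the node and selecting $j$, Lemma 2.7 gives $c\in S_{w,E,j}$ with probability at least $\zeta^2$. If $j$ is not visible, reaching the node and selecting $j$ therefore has probability at most $\eta\beta/\zeta^2$. Summing over nodes and indices gives at most $2\zeta\beta$.

Next let $\mathcal G$ be the event of giving up at depth $n$, and let $K=\mathbb R^d\setminus U$. At the last node, Lemma 2.7 says that $x\in K$ has conditional probability at least $\zeta$. Thus
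$$\Pr[\mathcal G]\le\Pr[\mathcal G,\ x\in K]/\zeta .$$
We claim that $\mathcal G\cap\{x\in K\}$ forces one of two events:

- **(i)** $x$ is not $\delta$-padded in $K\cap(x+w^\perp)$, where $w=w(x')$;
- **(ii)** at one of the $n$ moves, the selected $j$ has $a_{E,j}\cdot z_E<-R$.

Indeed, at each move the threshold of $H_j$ in the variable $z_E$ is at most $R$. If (ii) fails, every $z\in E^\perp$ with $x+z\in K$ has $a_{E,j}\cdot z\le2R\tau=\kappa^2\delta/4$. If (i) also fails, this contradicts Lemma 2.5.

Apply Proposition 2.2 in each hyperplane orthogonal to each of the roots. It shows that entering the subtree with $x\in K$ and (i) has probability at most $k\beta\zeta^2$. Event (ii) has probability at most $k\beta\, n\,\Phi(R)\le k\beta\zeta^2$. Hence $\Pr[\mathcal G]\le2k\zeta\beta$.

**Step 4: The error of the predictor.** At a node, $e$ is the conditional probability that $\mathbf 1_U(x)\ne y$. When the predictor stops, its conditional error is $q\le(1+\lambda)e+\zeta$. When it does not enter the subtree, it errs only if $\mathbf 1_U(x)\ne y$ or $x\in U$. By Lemma 2.6 and Step 3, its total error is at most
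$$(1+\lambda)\Pr[\mathbf 1_U(x)\ne y]+\epsilon B+O(k\zeta\beta).$$

Change the output to $0$ whenever $x_0\notin\Omega_{w(x')}$. By Fact 1.4(d), each $H_j$ and each window separates $x_0$ from $x$ with probability $O(\zeta\beta)$. Let $\bar h(x_0)$ be the probability of output $1$ given $x_0$. Using (1) and $k\zeta\beta\le\epsilon B$, we get
$$\mathrm{err}(\bar h)\le(1+\lambda)\,\mathrm{opt}+O(\epsilon B).$$

**Step 5: Regression.** For a node $\nu=(w,E)$ of the subtree, let $I_\nu(x',\Pi_Ex)$ indicate stopping at $\nu$ with output $1$. Define
$$\phi_\nu(x)=\mathbf E_\xi\, I_\nu\big(\Pi_E^\perp x+\Pi_E(\sqrt{1-\tau^2}\,x+\tau\xi),\ \Pi_Ex\big).$$
Then $0\le\phi_\nu\le\mathbf 1_{\Omega_w}$ and $\mathbf E[I_\nu\mid x]=T^E_\tau\phi_\nu(x)$. Consequently
$$\bar h=\sum_{\nu=(w,E)}\mathbf 1_{\Omega_w}\,T_\sigma T^E_\tau\phi_\nu .$$
In coordinates adapted to $E$, the operator $T_\sigma T_\tau^E$ multiplies each Hermite polynomial outside $\mathcal P_E$ by at most $\max(e^{-\sigma^2D_1/2},e^{-\tau^2D_2/2})\le\eta^5$. Truncating one summand therefore costs at most $\eta^5\sqrt\beta$ in $L_2(\gamma)$. By Cauchy–Schwarz on its window, this is at most $\eta^5\beta$ in $L_1(\gamma)$. Summing over the subtree, some $P\in\mathcal P$ has $\|P-\bar h\|_{L_1(\gamma)}\le\zeta\beta$.

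The marginal of $\mathcal M$ is at most $3\gamma$. Moreover, every $h$ with values in $[0,1]$ that vanishes outside $\Omega$ satisfies
$$\int|h-y|\,d\mathcal M=\mathrm{err}(h)-B+2\,\mathbf E[\mathbf 1_\Omega\, g_0],$$
and the last two terms do not depend on $h$. By Fact 1.4(e), the output has error at most $\mathrm{err}(\bar h)+4\zeta\beta$. The total failure probability is at most $0.02+4\zeta^3$. ∎

*Proof of Corollary 1.3.* Flip the labels, so that the target is a union. With $\mathrm{poly}(1/\epsilon)$ examples and probability $0.99$, we either establish $B\le\epsilon$ and output $0$, or establish $B\ge\epsilon/2$ and find $\widehat B\in[(1-\epsilon)B,B]$. The label function $(\widehat B/B)g_0$ has the same tail points as $g_0$ and has mass exactly $\widehat B$. It changes every error by at most $\epsilon$. Apply Theorem 1.2 to it and rescale $\epsilon$. ∎

## 3 Additional Remarks Regarding Theorem 1.2

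**Remark 3.1.** Corollary 1.3 gives excess error at most $\lambda+\epsilon$. For small constant excess error, Statistical Query algorithms need complexity $d^{\widetilde\Omega(\log k)}$ when $d$ is large [HSSV22]. For excess error $\lambda$, they need $d^{\Omega(1/\lambda^2)}$ already for one halfspace [DKPZ21]. So in that model the exponent must be polynomial in both $\log k$ and $1/\lambda$. We have not optimized the degree of this polynomial, which is large. We do not know whether the dependence of the exponent on $\log(1/\epsilon)$ is needed.

**Remark 3.2.** Our hypothesis is not itself a union of halfspaces. The Gaussian assumption is used in an essential way, through the independence in (3) and the Hermite expansions, and we do not obtain a tester-learner. For fixed $k$ and $\lambda$, the algorithm of [DKM26] remains preferable in other respects: it is polynomial in $d$, handles log-concave marginals, and has a testable version. Our improvement is in the dependence on $k$ and on $B$.

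## Appendix

## A Omitted Proofs for Padded Points

### A.1 Proof of Lemma 2.3

We map $A$ injectively onto a set of much larger measure. We may assume that $A$ is nonempty. Let $D=2m\Delta$. For each $\rho$-independent $m$-tuple $S$, define the convex function
$$F_S(x)=\frac1{2mD}\sum_{j\in S}\big(D-s_j(x)\big)_+^2 .$$
Let $F=\max_SF_S$, and let $S(x)$ be the first maximizer in a fixed order. Since $\nabla F_{S(x)}(x)$ is a subgradient of the convex function $F$, the map $\Psi(x)=x+\nabla F_{S(x)}(x)$ satisfies $(\Psi(x)-\Psi(x'))\cdot(x-x')\ge\|x-x'\|^2$. So $\Psi$ is injective.

For $x\in A$ we have $2mD\,F(x)\ge m(D-\Delta)^2>(m-1)D^2$. Each summand is at most $D^2$ on $C$, so all $m$ slacks of $S(x)$ are below $D$. Thus, on the part of $A$ where $S(x)=S$,
$$\Psi(x)=x+\frac1m\sum_{j\in S}\Big(1-\frac{s_j(x)}D\Big)v_j .$$
This map is affine, with linear part $I+\frac1{mD}\sum_{j\in S}v_jv_j^\top$. The Gram determinant of $S$ is at least $\rho^{2m}$, so the Jacobian is at least $(\rho^2/(mD))^m=3^m$.

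The displacement $z=\Psi(x)-x$ has $\|z\|\le1$ and $x\cdot z\le b$. So the Gaussian density drops by a factor of at most $e^{b+1/2}$. Summing over the parts, whose images are disjoint, gives $1\ge3^me^{-b-1/2}\gamma(A)$. ∎

### A.2 Proof of Lemma 2.4

Let $m=\lceil4h\rceil$, $\rho=1/(1600h)$ and $\Delta=\rho^2/(6m^2)$. For a set $S$ of fewer than $m$ constraints, let $\Pi_S$ project onto the span of their normals. There are at most $(2k)^m\le e^{5h^2}$ such sets. Call $x\in C$ *typical* if:

1. $v_j\cdot x\le h$ for all $j$;
2. no $\rho$-independent $m$-tuple has all its slacks at most $\Delta$ at $x$;
3. $\|\Pi_Sx\|\le5h$ and $|v_j\cdot\Pi_S^\perp x|\le5h\|\Pi_S^\perp v_j\|$ for all $S$ and $j$.

By Gaussian tail bounds and Lemma 2.3, the other points of $C$ have measure at most
$$ke^{-h^2/2}+e^{1/2-3h}+(2k+1)e^{5h^2-9h^2}\le\gamma(C)/2 .$$

For typical $x$, let $S(x)$ be a maximal $\rho$-independent tuple among the constraints with slack at most $\Delta$. It has fewer than $m$ elements, and every constraint with slack at most $\Delta$ has $\|\Pi_{S(x)}^\perp v_j\|<\rho$. Fix $S$ such that the set $A$ of typical points with $S(x)=S$ has $\gamma(A)\ge e^{-5h^2}\gamma(C)/2$.

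Let $\bar x$ be the mean of $\gamma(\cdot\mid C)$. By Fact 1.4(a), $\|\bar x\|\le\sqrt{2h}\le5h$. Put $\vartheta=\Delta/(20h)$ and $r_0=\vartheta/80$, and consider
$$\Psi(x)=x-\vartheta\,\Pi_S(x-\bar x).$$
We check that $\Psi(A)\subseteq C_{r_0}$. Let $x\in A$. If $s_j(x)>\Delta$, then $s_j(\Psi(x))\ge\Delta-10h\vartheta=\Delta/2\ge r_0$. If $s_j(x)\le\Delta$, then
$$v_j\cdot\Pi_S(x-\bar x)=s_j(\bar x)-s_j(x)-v_j\cdot\Pi_S^\perp(x-\bar x)\ge\frac1{40}-\Delta-10h\rho\ge\frac1{80},$$
so again $s_j(\Psi(x))\ge r_0$.

The map $\Psi$ is affine, with Jacobian at least $2^{-m}$. It preserves $\Pi_S^\perp x$, and $\|\Pi_S\Psi(x)\|\le5h$ on $A$. Therefore
$$\gamma(C_{r_0})\ge2^{-m}e^{-25h^2/2}\gamma(A)\ge e^{-18h^2}\gamma(C).$$

The set $\{(x,r):x\in C_r\}$ is convex. Since marginals of log-concave functions are log-concave (Prékopa's theorem), so is $r\mapsto\gamma(C_r)$. For $\delta_0=r_0/(36h^2)=\Theta(h^{-7})$, this gives $\gamma(C_{\delta_0})\ge e^{-1/2}\gamma(C)$. ∎

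## B Omitted Proofs for the Window Search (Lemma 2.6)

Let $\alpha=\epsilon/k$ and $\ell=\lceil\log(1/\alpha)\rceil$, and let $C_1$ be a large constant. We always put one arbitrary unit vector in $\mathcal W$. If $B\ge e^{-C_1\ell}$, take $t_0=-\infty$, and there is nothing to prove. Otherwise $t=\Phi^{-1}(2B)$ is at least a large multiple of $\sqrt\ell$, and (1) gives $t_j\ge t$ for all $j$.

**Claim B.1.** In time $d^{O(\ell^2)}$ one can compute a list of unit vectors that, with probability $0.99$, contains for every $j$ some $w_j$ with $\|w_j-v_j\|=O(\sqrt\ell/t)$.

*Proof.* This is a list-decoding task, and we use the idea of filtering differences of pairs from [DKK+22].

Draw $N=d^{O(\ell)}$ tail points, and add an independent standard Gaussian to each to obtain $p_1,\dots,p_N$. Let $z_{ab}=(p_a-p_b)/2$. Let $\phi(z)$ be the vector of orthonormal Hermite polynomials of degree at most $\ell$. Maximize $\sum_{a\ne b}\log W_{ab}$ over weights $W_{ab}\in[0,1]$ subject to
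$$\frac1{N^2}\sum_{a\ne b}W_{ab}\,\phi(z_{ab})\phi(z_{ab})^\top\preceq17I. \tag{4}$$
Call $(a,b)$ an *edge* if $W_{ab}\ge\alpha^2/100$. Then repeat the following $N^{O(\ell)}$ times. Draw $s=O(\log N)$ uniform indices, and let $Q$ be the set of $a$ having an edge to at least half of them. Add the normalized mean of $\{p_a:a\in Q\}$ to the list, if it is defined.

*The points from one halfspace.* Fix $j$, and let $J$ be the set of indices whose tail point lies in $H_j$. By (1), each index is in $J$ with probability at least $\alpha$, and the law of a tail point restricted to $H_j$ is at most $2\gamma(\cdot\mid H_j)$.

Under $\gamma(\cdot\mid H_j)$, let $X=v_j\cdot x-t_j$. Since $z^2/4-(z-X)^2/2\le X^2/2$ for all $z$, the density of $x+\xi$ relative to $\mathcal N(t_jv_j,2I)$ is at most
$$\sqrt2\,\mathbf E\,e^{X^2/2}=\frac{e^{-t_j^2/2}}{\sqrt\pi\,t_j\,\Phi(t_j)}\le\sqrt2\,(1+t_j^{-2})\le2 .$$
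So the law of $p_a$ restricted to the event $a\in J$ is at most $4\,\mathcal N(t_jv_j,2I)$. Likewise, for $a\ne b$, the law of $z_{ab}$ restricted to $a,b\in J$ is at most $16\gamma$.

For a suitable $N=d^{O(\ell)}$, the following then hold with probability $1-1/(200k)$.

- We have $|J|\ge\alpha N/2$.
- The mean $\bar p_J$ of $\{p_a:a\in J\}$ is within $O(\sqrt\ell)$ of $t_jv_j$, by Fact 1.4(a) and Chebyshev's inequality.
- The weights $\mathbf 1\{a,b\in J\}$ satisfy (4). Indeed, the matrix has expectation at most $16I$, and each of its $d^{O(\ell)}$ entries has variance $O(9^\ell/N)$ by hypercontractivity.

*Most pairs in $J$ are edges.* First-order optimality of $W$ against these weights gives $\sum_{a\ne b\in J}1/W_{ab}\le N^2$. So at most $\alpha^2N^2/100+|J|\le|J|^2/8$ pairs in $J\times J$ are not edges. Let $\deg(a)$ be the fraction of $b\in J$ for which $(a,b)$ is an edge. At least half of the $a\in J$ have $\deg(a)\ge3/4$.

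With probability at least $(\alpha/2)^s$, all $s$ indices fall in $J$. In that case Hoeffding's inequality shows that, with probability at least $1/2$,
$$\{a:\deg(a)\ge3/4\}\subseteq Q\subseteq\{a:\deg(a)\ge1/4\}.$$
Hence some repetition produces such a $Q$, except with probability $1/(200k)$.

*The mean over $Q$.* Pick $a\in Q$ uniformly, then a uniform $b\in J$ such that $(a,b)$ is an edge, and finally an independent uniform $c\in J$. Then $\bar p_Q-\bar p_J=2\,\mathbf E[z_{ab}+z_{bc}]$. Each value of $(a,b)$, and each value of $(b,c)$, has probability at most $32/(\alpha N)^2$.

For a unit vector $u$, test (4) on the polynomial $(u\cdot z)^\ell$, whose squared norm is at most $\ell^\ell$. Use the weights $W$ for $(a,b)$, and the indicator of $J\times J$ for $(b,c)$. This bounds the $2\ell$-th moments of $u\cdot z_{ab}$ and $u\cdot z_{bc}$ by $O(\alpha^{-4}\ell^\ell)$. By Jensen's inequality, $\|\bar p_Q-\bar p_J\|=O(\sqrt\ell)$. So $\|\bar p_Q-t_jv_j\|=O(\sqrt\ell)$, and normalizing proves the claim. ∎

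Add this list to $\mathcal W$, and set $t_0=t-C_2\ell/t$ for a large constant $C_2$. The Gaussian hazard rate on $(-\infty,t]$ is at most $t+1$, so $2B\le\Phi(t_0)\le2Be^{2C_2\ell}$.

We may assume $U\ne\emptyset$. Define $w(x')=w_j$, where $j$ maximizes $v_j\cdot x'$. Let $a\ge1/2$ be the correlation of $x$ and $x'$. Condition on $x\in H_i$ and on the value $v_i\cdot x=r\ge t$. For a unit vector $v$ with $\|v-v_i\|=\rho$, the variables $(v-v_i)\cdot x'$ and $v\cdot x$ are then Gaussian with variance at most $\rho^2$. Their means are $-ar\rho^2/2$ and $r(1-\rho^2/2)$.

By the first of these, an index $j$ with $\|v_j-v_i\|>12\sqrt\ell/t$ is selected with probability at most $e^{-4\ell}$. Every other index has $\rho=\|w_j-v_i\|=O(\sqrt\ell/t)\le1$. By the second, such an index satisfies
$$w_j\cdot x\ge t(1-\rho^2/2)-3\rho\sqrt\ell\ge t_0$$
except with probability $e^{-4\ell}$. Summing over $i$ and $j$,
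$$\Pr[x\in U,\ x\notin\Omega_{w(x')}]\le2Bk^2e^{-4\ell}\le\epsilon B .\qquad∎$$

## C Omitted Proofs for Tail Means

### C.1 Proof of Lemma 2.7

The hypothesis gives $q-e\ge\max(\zeta,\lambda q/2)$. Since $|\mathbf Ef-\mathbf Eg|\le e$, we get $\zeta\le\mathbf Ef\le1-\zeta$. In particular no $b_j$ is below $-R$. Discard the halfspaces with $b_j>R$. This changes $f$ on a set of measure at most $\zeta^7$, so at least one halfspace remains.

Let $m(z)=\max_j(a_j\cdot z-b_j)$ over the remaining indices. If $\mathbf Eg>1/2$, replace $g$ by $1-g$ and $m$ by $-m$, which only flips the sign of $\nabla T_\theta g$. Now $\mathbf Eg=q\le1/2$, and $\bar f=\mathbf 1\{m\ge0\}$ satisfies $q-\mathbf E|g-\bar f|\ge\lambda q/3$. Hence
$$\mathrm{Cov}(g,\bar f)\ge\mathbf E[g\bar f]-\tfrac12\mathbf E\bar f=\tfrac12\big(q-\mathbf E|g-\bar f|\big)\ge\lambda q/6 .$$

Next we smooth both functions. Let $G=T_\theta g$ and $r=2\theta R=\lambda/(200\sqrt L)$. Let $F$ equal $1$ where $m\ge-r$, equal $0$ where $m\le-2r$, and be linear in $m$ in between. By Fact 1.4(b), $\mathbf EF\le\mathbf E\bar f+\lambda/24$.

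Let $z,z'\sim\gamma$ have correlation $\sqrt{1-\theta^2}$. Each $a_j\cdot(z-z')$ has variance at most $2\theta^2$. So, except with probability $2k\Phi(R)\le\lambda q/24$, we have $|m(z)-m(z')|\le r$, and therefore $F(z)\ge\bar f(z')$. It follows that
$$\mathrm{Cov}(G,F)=\mathbf E[g(z')F(z)]-q\,\mathbf EF\ge\lambda q/12 .$$

Almost everywhere, $\nabla F$ is either $0$ or $\pm a_j/r$ for some $j$. With $X=\max_j|a_j\cdot\nabla G|$, Fact 1.4(c) gives $\mathbf EX\ge r\lambda q/12$.

On the other hand, (2) and Fact 1.4(a) give $\|\nabla G\|\le\theta^{-1}G\sqrt{2\log(1/G)}\le1/\theta$. The function $p\mapsto p\sqrt{\log(1/p)}$ is concave and $q\ge\zeta$. So $\mathbf E\|\nabla G\|\le\theta^{-1}q\sqrt{2L}$. By the choice of $\kappa$,
$$\mathbf E\big[X-\kappa\|\nabla G\|\big]\ge r\lambda q/16\ge r\lambda\zeta/16 .$$

The variable inside the expectation is at most $1/\theta$. Hence it is at least $r\lambda\zeta/32\ge\zeta^2$ with probability at least $\theta r\lambda\zeta/32\ge k\zeta^2$. One of the at most $k$ indices accounts for probability $\zeta^2$. ∎

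### C.2 Proof of Lemma 2.8

Use the orthonormal Hermite basis in coordinates adapted to $E$. The linear map $\Pi_E^\perp\nabla T^E_\omega T_\sigma$ sends $g_0$ to $\mu_E$, and it sends the basis to mutually orthogonal vector fields. For a basis element of degree $i$ in $E$ and $i'$ in $E^\perp$, the image has squared norm at most
$$i'e^{-\sigma^2i-\omega^2i'}\le\omega^{-2}e^{-\sigma^2i-\omega^2i'/2}.$$
Outside $\mathcal P_E$ this is at most $\omega^{-2}\eta^5\le\eta^4/2$. Since $\|g_0\|_2^2\le B\le\beta$, dropping those basis elements costs at most $\eta^4\beta/2$ in squared norm.

The coefficient of $g_0$ on a basis element $\phi\in\mathcal P_E$ is $B$ times the mean of $\phi$ over the tail points. Its empirical estimate from $N$ tail points has variance at most $B\,\mathbf E[g_0\phi^2]/N\le\beta/N$. Take $N=\lceil2\omega^{-2}\eta^{-4}\dim\mathcal P_E\rceil$, and define $\widehat\mu_E$ from the estimated coefficients. Then $\mathbf E\|\widehat\mu_E-\mu_E\|^2_{L_2(\gamma)}\le\eta^4\beta$, and Markov's inequality finishes the proof. ∎
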